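# Tight Limits for the Primal-Dual Approach to the One-Warehouse Multiple-Retailer Problem with Independent Holding Costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Pedrosa gave a primal-dual 5-approximation for the One-Warehouse Multiple-Retailer Problem (OWMR) in a model where warehouse and retailer holding costs may be independent. One may try to improve this factor by sharpening the analysis, by changing the pruning phase, or by using the same linear program in another way. We determine the exact limit of each option in Pedrosa's model. The worst-case ratio of the algorithm is 4. The worst-case ratio between the optimum and the dual solution it builds is 3. The integrality gap of the linear program is 2. All three lower bounds use additive holding costs, with rates that depend on the demand. The matching upper bounds include a primal-dual 3-approximation and an LP-rounding 2-approximation.

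**KEYWORDS.** one-warehouse multiple-retailer, primal-dual, integrality gap

**Main Area:** Combinatorial Optimization

## 1. Introduction

In the *One-Warehouse Multiple-Retailer Problem* (OWMR), items travel from a supplier to a warehouse, and then to retailers whose demands are known in advance. Each order has a fixed cost, and storage is paid for at both levels. One looks for the cheapest schedule of orders that meets every demand on time. When storage at the warehouse is forbidden, we obtain the *Joint Replenishment Problem* (JRP).

Approximation algorithms for OWMR usually assume a relation between the holding costs of the two levels. Pedrosa (n.d.) allowed these costs to be unrelated, provided that the warehouse cost is subadditive. His algorithm builds a dual solution of the natural linear program by a "wave" ascent, and prunes the orders paid for by this solution. He proved a factor of 5, well above the factors known for dependent costs. We ask how much of this loss comes from the analysis, how much from the pruning, how much from the ascent, and how much from the linear program.

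### 1.1. Related works

The wave ascent was introduced by Levi et al. (2006), who used it to obtain a 2-approximation for JRP. Levi et al. (2008) rounded the natural linear program of OWMR within a factor of 1.8, using random shifts. Their model requires, among other conditions, that for each retailer one of the two levels is always the cheaper place to store items. Stauffer et al. (2011) gave a combinatorial 2-approximation under a weaker relation between the two costs. Gayon et al. (2017) extended that method to further cost structures and to capacities. For JRP, Bienkowski et al. (2014) obtained a factor of 1.791.

Less is known about lower bounds. JRP is APX-hard, even with deadlines (Nonner and Souza, 2009). For the same special case, Bienkowski et al. (2015) proved an integrality gap of at least 1.207, and of at least 1.245 with computer assistance. To our knowledge, 1.245 and 5 are the best published bounds on the integrality gap in Pedrosa's model.

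### 1.2. Formal definition

There are periods $1,\dots,T$, a warehouse with index $0$, and retailers $1,\dots,N$. An order of location $i$ costs $K_i>0$. A *demand* is a pair $d=(i,t)$, which asks for one unit at retailer $i$ in period $t$. Larger quantities are modeled by scaling the holding costs.

A solution chooses the periods in which each location orders. It serves each demand $(i,t)$ by a pair $\lceil r,s\rfloor$, where $r\le s\le t$, the warehouse orders at $r$, and retailer $i$ orders at $s$. This incurs a holding cost $h^d_{rs}$. We denote by OPT the minimum sum of ordering and holding costs. A retailer order is a *twin* if the warehouse orders in the same period.

### 1.3. Our results

Let LP be the value of the linear program, $D$ the value of the dual solution built by Pedrosa's ascent, and ALG the cost of the solution returned by his algorithm. Thus $D\le \mathrm{LP}\le\mathrm{OPT}\le\mathrm{ALG}$. Over the instances of his model, we prove that

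$$\sup\frac{\mathrm{ALG}}{\mathrm{OPT}}=4,\qquad \sup\frac{\mathrm{OPT}}{D}=3,\qquad \sup\frac{\mathrm{OPT}}{\mathrm{LP}}=2 .$$

The first equality gives the exact performance of the algorithm. By the second, no pruning rule, even one that finds an optimal solution, can be certified within a factor below 3 by this ascent. Hence the factor 2 that the wave certifies for JRP does not carry over. By the third, no rounding or primal-dual analysis that uses this linear program as its lower bound gives a factor below 2. In particular, the bound of 1.8 on the gap does not extend to independent costs.

These are unconditional limits of the three methods, and they do not exclude better algorithms based on stronger relaxations. Our instances use per-period holding rates that vary from one demand to another, as the model permits.

Sections 2 and 3 give the cost model and the linear program. Section 4 recalls the algorithm and introduces a new pruning phase. Section 5 constructs the three families of instances, and Section 6 proves the matching upper bounds.

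## 2. Holding cost model

We use Pedrosa's model, and omit the superscript $d$ when the demand is clear. The holding cost of a demand $(i,t)$ is $h_{rs}=f_{rs}+g_s$, where $f\ge 0$ is paid at the warehouse and $g\ge0$ at the retailer. The assumptions are the following.

1. $f_{rr}=0$.
2. $f_{rs}\le f_{r's'}$ whenever $[r,s]\subseteq[r',s']$.
3. $g_s$ is nonincreasing in $s$.
4. The demand is of at least one of three kinds:
   - a *J-demand*, where $h_{rs}$ is nondecreasing in $s$ for each $r$;
   - a *W-demand*, where $h_{rs}$ is nonincreasing in $s$ for each $r$;
   - an *S-demand*, where $f_{rs}\le f_{ru}+f_{us}$ for all $r\le u\le s$.

We assume that $g_t=0$. Subtracting $g_t$ from $g$ changes no decision of the algorithms, and lowers $D$, LP and the cost of every solution by the same amount. So our upper bounds carry over to the general case.

A demand is *additive* if $f_{rs}=\sum_{u=r}^{s-1}\varphi_u$ and $g_s=\sum_{u=s}^{t-1}\gamma_u$ for some rates $\varphi_u,\gamma_u\ge0$. Such a demand is an S-demand and satisfies all four properties. We write $\mathbf 1[\cdot]$ for the indicator of a condition, and $a^+$ for $\max\{a,0\}$.

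## 3. A linear programming formulation

The natural relaxation has nonnegative variables $y_{is}$ for orders and $x^d_{rs}$ for assignments. Below, $d=(i,t)$ ranges over the demands, and $r\le s\le t$.

$$
\begin{aligned}
\text{minimize}\quad&\sum_{i=0}^N\sum_{s=1}^T K_iy_{is}+\sum_d\sum_{r,s}h^d_{rs}x^d_{rs}\\
\text{subject to}\quad&\sum_{r,s}x^d_{rs}\ge1,\qquad \sum_r x^d_{rs}\le y_{is},\qquad \sum_s x^d_{rs}\le y_{0r}.
\end{aligned}
$$

Its dual, also in nonnegative variables, is

$$
\begin{aligned}
\text{maximize}\quad&\sum_d b^d\\
\text{subject to}\quad&b^d\le h^d_{rs}+l^d_s+z^d_r,\qquad \sum_{d\text{ of retailer }i}l^d_s\le K_i,\qquad \sum_d z^d_r\le K_0 .
\end{aligned}
$$

Variables of $d$ indexed by a period after $t$ are taken to be zero.

## 4. Primal-dual algorithm

### 4.1. Dual ascent algorithm

We state Pedrosa's ascent in terms of the values that its events give to the variables.

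For real $\tau\ge1$, the costs $g_\tau$ and $f_{\tau s}$ are obtained by linear interpolation. The original description makes both infinite at $\tau=0$. We make this precise by putting $g_\tau=g_1+\lambda$ and $f_{\tau s}=f_{1s}+\lambda$ for $0<\tau<1$, where $\lambda=1/\tau-1$.

A wave $\tau$ moves from $T$ down to $0$ and opens temporary orders. Let $open(i,s)$ be its position when order $s$ of location $i$ opens. A demand $d=(i,t)$ has a budget $B(\tau)$, which is zero for $\tau\ge t$. From then on, and until the demand is connected,

$$B(\tau)=\min\big(\{g_\tau\}\cup\{h_{\tau s}+l_s:\ s\le t,\ open(i,s)>\tau\}\big).\tag{1}$$

The rules are as follows.

- The demand offers $l_s=(B(\tau)-g_s)^+$ to each unopened order $s\le t$ of its retailer. When the offers add up to $K_i$, the order opens and these offers become fixed.
- It offers $z_r=\max_s\,(B(\tau)-h_{rs}-l_s)^+$ to each warehouse order $r\le t$. The maximum is over the open orders $s\in[r,t]$ of its retailer, and is zero if there are none. When the offers add up to $K_0$, the order opens.
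- It is *connected* as soon as $B(\tau)\ge h_{rs}+l_s$ for a pair $\lceil r,s\rfloor$ of open orders. This position is called $freeze(d)$. The budget then keeps its value, which is $b^d$.

Every demand is connected at a positive position, since its budget would otherwise grow without bound. The final values are dual feasible, and $D=\sum_d b^d$. Let $R$ and $S_i$ be the sets of orders opened at the warehouse and at retailer $i$.

We record some direct consequences of the rules. When an order $s\le t$ opens, we have $g_s+l_s\ge B(open(i,s))$, so the new term of (1) causes no jump. Therefore $B$ is continuous, is nonincreasing in $\tau$, and satisfies $B(\tau)\le g_\tau$. Moreover,

$$B\big(\min\{r,open(i,s)\}\big)\le h_{rs}+l_s\qquad\text{for } s\in S_i,\ r\le s\le t.\tag{2}$$

For $r\ge open(i,s)$ this was just observed. As $r$ decreases further, (1) maintains the inequality until the demand is connected, and after that the left side is constant.

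It follows that an order receives positive offers only after the wave has passed it. The interval $[open(i,s),s]$ is called the *shadow* of the order. If $d$ is connected to $\lceil r,s\rfloor$, then the shadows of both orders lie in $[freeze(d),t]$.

### 4.2. Pruning phase

To *thin* a set of orders of one location, scan it in increasing order of period, and keep an order if its shadow contains no order already kept. The kept orders have pairwise disjoint shadows, and the shadow of every scanned order contains a kept order.

**(a) Warehouse orders.** The permanent warehouse orders $R'=\{\rho_1<\dots<\rho_m\}$ are obtained by thinning $R$. Put $\rho_0=0$ and $\rho_{m+1}=T+1$. Notice that $\rho_{j-1}<open(0,\rho_j)$ for $1\le j\le m$.

**(b) Retailer orders, original rule.** The *window* of $d=(i,t)$ is the interval
$$[left(d),t]=\{\tau\le t: g_\tau\le b^d\}.$$
Pedrosa's rule first thins $S_i$, obtaining permanent orders $S_i'$. A demand is *unsatisfied* if its window meets $R'$ but contains no permanent twin of its retailer. While retailer $i$ has an unsatisfied demand, the rule takes one with the largest $left(d)$, and adds an order at the first point of $R'$ in its window. This demand is the *initiator* of the order. The added orders form $S_i''$.

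**(c) Retailer orders, new rule.** We propose the following replacement for (b). Call $s\in S_i$ *crossing* if its shadow meets $R'$. Call it *inner* if its shadow lies in $(\rho_j,\rho_{j+1})$ for some $j\ge1$. Every $s\in S_i$ with $s\ge\rho_1$ is of one of these two types.

1. Let $A_i$ be obtained by thinning the inner orders.
2. Let $U_i$ be the set of all $\rho_j$ such that $(\rho_j,\rho_{j+1})$ contains an inner order.
3. Let $V_i$ be a smallest subset of $R'$ that meets every crossing shadow that is disjoint from $U_i$.

The permanent orders are $A_i\cup U_i\cup V_i$. Step 3 is an interval hitting problem, solved by the usual greedy algorithm.

### 4.3. Connecting demand pairs

Under either rule, each demand is served by its cheapest pair of permanent orders. ALG always refers to the original rule (b).

## 5. Lower bound instances

All demands in this section are additive.

### 5.1. The algorithm

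**Lemma 1.** *For each $\varepsilon\in(0,1/4)$, there is an additive instance with two retailers and five periods such that $\mathrm{ALG}\ge4$ and $\mathrm{OPT}\le1+6\varepsilon$.*

*Proof.* Let $K_1=1$ and $K_0=K_2=\varepsilon$, and take the following demands.

| demand | $(g_1,\dots,g_t)$ | $f_{rs}$ |
|---|---|---|
| $(1,3)$ | $(1,1,0)$ | $s-r$ |
| $(1,4)$ | $(1,0,0,0)$ | $0$ |
| $(1,5)$ | $(1,\varepsilon,\varepsilon,\varepsilon,0)$ | $0$ |
| $(2,1)$ | $(0)$ | $0$ |
| $(2,5)$ | $(1,1,1,1,0)$ | $s-r$ |

Let the warehouse order at $1,3,5$, retailer 1 at $3$, and retailer 2 at $1,5$. The holding cost is $\varepsilon$, and the total is $1+6\varepsilon$.

Now run the ascent. Demand $(2,5)$ opens order $5$ of its retailer at $\tau=5-\varepsilon$. It opens warehouse order $5$ at $\tau=5-2\varepsilon$, and is connected. Demand $(1,3)$ opens order $3$ of its retailer at $\tau=2$. At that point the budgets of $(1,3)$, $(1,4)$ and $(1,5)$ are $1$, $0$ and $\varepsilon$. By (1), they do not change until $\tau=1$.

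For $\tau<1$, each of these budgets grows by $\lambda$, and each of the three demands offers $\lambda$ to warehouse order $3$. This order opens at $\lambda=\varepsilon/3$, and all three are connected. Warehouse orders $1$ and $2$ have then received $2\varepsilon/3$ each. No other order of retailer 1 has received more than $4\varepsilon/3$. Finally, demand $(2,1)$ opens order $1$ of its retailer and warehouse order $1$.

Thus $S_1'=\{3\}$ and $R=\{1,3,5\}$. Since $open(0,3)<1$, we get $R'=\{1,5\}$. The window of $(1,5)$ meets $R'$ only at $5$, and that of $(1,3)$ only at $1$. Hence retailer 1 orders at $1$, $3$ and $5$. Demand $(1,3)$ also pays a holding cost of $\min\{h_{11},h_{13}\}=1$. □

Each of the three orders of retailer 1 is the unique best choice of some demand. So deleting unused orders does not help in this example.

### 5.2. The dual ascent

The next instance makes each unit of budget pay for a retailer order and, at the same time, for a share of a warehouse order. Demands with zero budget then force a second retailer order.

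Fix $n\ge2$. There are $n$ retailers, with $K_i=1$, and we set $K_0=n$ and $M=3n^2$. Put $p_j=(j-1)(2n+2)+1$. The horizon consists of the blocks $[p_j,p_{j+1})$ for $j=1,\dots,n+1$. In block $j$, retailer $i$ owns the *slot* $\{a_{ij},a_{ij}+1\}$, where $a_{ij}=p_j+2i-1$. Retailer $i$ has the following demands, whose periods are all distinct.

| demand | range | period $t$ | $g_s$ | $f_{rs}$ |
|---|---|---|---|---|
| $E_{ij}$ | $1\le j\le n+1$ | $a_{ij}+1$ | $M\cdot\mathbf 1[s<a_{ij}]$ | $0$ |
| $X_{ij}$ | $1\le j\le n$ | $p_{j+1}$ | $M\cdot\mathbf 1[s\le p_j]$ | $M(s-r)$ |
| $P_{ij}$ | $1\le j\le n$ | $p_{j+2}-1$ | $\mathbf 1[s\le a_{ij}]$ | $\mathbf 1[r<p_{j+1}\le s]$ |

**Lemma 2.** *In this instance, $\mathrm{OPT}\ge n(3n-1)$.*

*Proof.* We may assume that no demand pays a holding cost of $M$ or more. Fix $j\le n$ and consider the periods in $(p_j,p_{j+1}]$. Demand $X_{ij}$ forces a twin of retailer $i$ in these periods, and $E_{ij}$ forces an order in its slot.

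Let $k\ge1$ be the number of warehouse orders in these periods. The slots are disjoint, so at most $k$ retailers can meet both requirements with a single order. The orders in these periods therefore cost at least $kn+2n-k\ge3n-1$. Now sum over $j$. □

**Lemma 3.** *In this instance, $D\le n(n+2)$.*

*Proof.* First observe that, once order $a_{ij}+1$ of retailer $i$ is open, (1) keeps the budget of $E_{ij}$ constant as long as $\tau\ge1$. We show that the following statements hold when the wave reaches $p_j$, for $j=n+1,n,\dots,1$.

- (i) Order $a_{ij}+1$ of each retailer $i$ is open.
- (ii) No retailer order $s\le p_j$ and no warehouse order $r<p_{j+1}$ has received a positive offer.
- (iii) For $j\le k\le n$, the demands $P_{ik}$ and $X_{ik}$ are connected, with budgets $1$ and $0$.
- (iv) The demands $E_{ik}$ with $k>j$ are connected. The budget of $E_{i,n+1}$ is $1$, and that of every other $E_{ik}$ is $0$.

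In block $n+1$, only the budgets of the demands $E_{i,n+1}$ grow. Each reaches $1$ at $\tau=a_{i,n+1}-1/M$, opens both orders of its slot, and stops growing. No warehouse order receives an offer. This proves the statements for $j=n+1$.

Now let $j\le n$, and let the wave move from $p_{j+1}$ to $p_j$. Demands with second index below $j$ keep budget zero. Those with second index above $j$ keep their budgets and offers. The budget of $X_{ij}$ is zero for $\tau\ge a_{1j}$, and that of $E_{ij}$ is zero for $\tau\ge a_{ij}$.

Consider $P_{ij}$. Its budget is zero until $\tau=a_{ij}+1$. At that point, every open order $s$ available to it lies after $p_{j+1}$, and so $h_{\tau s}=1$. Its budget therefore follows $g_\tau$, and reaches $1$ at $\tau=a_{ij}$. At this moment it opens, by itself, all orders of retailer $i$ in $(a_{ij},p_{j+1}]$. For the rest of the block, the budget of $P_{ij}$ stays at $1$ and that of $E_{ij}$ at $0$.

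Demand $P_{ij}$ offers nothing to retailer orders $s\le a_{ij}$, where $g_s=1$. It offers nothing to warehouse orders $r<p_{j+1}$, because each open $s\ge r$ available to it has $f_{rs}=1$ or $l_s=1$. However, it offers its entire budget to warehouse order $p_{j+1}$. Indeed, the open order $s=a_{i,j+1}+1$ has $h_{p_{j+1}s}=l_s=0$.

The warehouse orders of block $j+1$ receive offers only from $P_{1j},\dots,P_{nj}$. The budgets of these demands add up to less than $K_0=n$ until $\tau=a_{1j}$, so none of them is connected earlier. At $\tau=a_{1j}$, warehouse order $p_{j+1}$ opens. Then $P_{ij}$ and $E_{i,j+1}$ are connected through $\lceil p_{j+1},a_{i,j+1}+1\rfloor$, and $X_{ij}$ through $\lceil p_{j+1},p_{j+1}\rfloor$. Nothing else happens before $\tau=p_j$, and the induction is complete.

At $\tau=1$, only the demands $E_{i1}$ are unconnected. Each has $h_{1s}=l_s=0$ for the open order $s=a_{i1}+1$. By dual feasibility, its final budget is at most its offer to warehouse order $1$. These budgets thus add up to at most $n$. The demands $P_{ij}$ contribute $n^2$, and the demands $E_{i,n+1}$ contribute $n$. □

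### 5.3. The linear program

We adapt the folklore gap example for vertex cover on a complete graph. A demand will represent an edge, and can be served at either of its endpoints. The model also forces any twin between the endpoints to serve it for free. To keep such twins from saving anything, we give each retailer its own periods.

**Lemma 4.** *For each $n\ge2$, there is an additive instance, with all ordering costs equal to $1$ and all rates in $\{0,1\}$, such that $\mathrm{LP}\le n(n+1)/2$ and $\mathrm{OPT}\ge n(n-1)$.*

*Proof.* Take $n$ retailers and $T=n^3$. For $1\le i,j\le n$, put $p_j=(j-1)n^2+1$ and $a_{ij}=p_j+(i-1)n$. The $j$th slot of retailer $i$ is $[a_{ij},a_{ij}+n)$. The slots partition the horizon.

For each $i$ and each $1\le j<k\le n$, create a demand $d_{ijk}=(i,a_{ik}+j)$. Its retailer cost is $g_s=\mathbf 1[s<a_{ij}]$. Its warehouse rate is $\varphi_u=0$ for $u\in[p_j,a_{ij})\cup[p_k,a_{ik})$, and $\varphi_u=1$ otherwise.

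Set $y_{0p_j}=y_{ia_{ij}}=1/2$ for all $i$ and $j$. Assign one half of $d_{ijk}$ to $\lceil p_j,a_{ij}\rfloor$ and the other half to $\lceil p_k,a_{ik}\rfloor$. This solution is feasible, has no holding cost, and has value $n(n+1)/2$.

Now consider an integral solution. Charge to retailer $i$ its orders, its holding costs, and the warehouse orders placed in its slots. These charges partition the total cost, so it suffices to show that each retailer is charged at least $n-1$.

Call a slot of retailer $i$ *empty* if $i$ places no order in it, and let $e$ be the number of its empty slots. The orders of $i$ inside its slots cost at least $n-e$.

Let $j<k$ be the indices of two consecutive empty slots. If $d_{ijk}$ pays a positive holding cost, this is a further charge of at least $1$. Otherwise, it is served by a pair $\lceil r,s\rfloor$ with $s$ strictly between the two slots, and there are two cases.

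- If $s$ lies in no slot of $i$, then $s$ is an order of $i$ that was not yet counted.
- If $s$ lies in a slot of $i$, then $a_{ij}<s<p_k$, and so $\varphi_{s-1}=1$. As $f_{rs}=0$, we get $r=s$. This is a warehouse order charged to $i$.

Different pairs of consecutive empty slots involve different demands and disjoint ranges of periods. The charge is therefore at least $(n-e)+(e-1)=n-1$. □

## 6. Analysis

We now show that none of the three lower bounds can be increased.

### 6.1. Charging to the growth of the budgets

We keep track of where the wave was when each part of a budget was raised. For $d=(i,t)$, let $\mu_d$ be the measure defined by
$$\mu_d([\alpha,\beta])=B(\alpha)-B(\beta).$$
It has no atoms, is supported on $[freeze(d),t]$, and has total mass $b^d$.

Write $\sigma(s)$ for the shadow of $s\in S_i$. Since $B(s)\le g_s$, we have $l_s\le\mu_d(\sigma(s))$, and hence

$$K_i\le\sum_{d=(i,t):\,t\ge s}\mu_d(\sigma(s)).\tag{3}$$

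This is the estimate behind the telescoping sum in Pedrosa's Lemma 3. The next two lemmas locate the warehouse and holding costs in the same way.

Let $\rho_{j(d)}$ be the first point of $R'$ that is at least $freeze(d)$. If $d$ was connected to $\lceil r,s\rfloor$, then $R'$ meets the shadow of $r$. So this point exists, and

$$freeze(d)\le\rho_{j(d)}\le r\le s\le t.\tag{4}$$

Let $\theta_{ij}$ be the largest value of $open(i,s)$ over $s\in S_i\cap[\rho_j,\rho_{j+1})$, or zero if there is no such $s$. With $j=j(d)$, define the possibly empty open interval
$$Z_d=\big(\rho_{j-1},\ \min\{\rho_j,\theta_{ij}\}\big).$$

**Lemma 5.** *The cost of the warehouse orders satisfies $K_0|R'|\le\sum_d\mu_d(Z_d)$.*

*Proof.* Every order of $R'$ is fully paid by its offers. So it suffices to show that $\sum_{r\in R'}z_r\le\mu_d(Z_d)$ for each $d=(i,t)$.

Suppose that $z_r>0$ for $r=\rho_j$. Choose $s\in S_i\cap[r,t]$ with $z_r=b^d-h_{rs}-l_s$, and put $\tau_0=\min\{r,open(i,s)\}$. By (2), $z_r\le b^d-B(\tau_0)$. Thus $freeze(d)<\tau_0$ and $z_r\le\mu_d([freeze(d),\tau_0])$.

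For $\tau$ slightly larger than $freeze(d)$, the order $s$ is open and
$$B(\tau)>h_{rs}+l_s\ge h_{r's}+l_s\qquad\text{for all } r'\in[r,s].$$
As $d$ is still unconnected, no warehouse order in $[r,s]$ opens at a position larger than $freeze(d)$.

Applied to $\rho_j$, this gives $\rho_{j-1}<open(0,\rho_j)\le freeze(d)<\rho_j$. Hence $j=j(d)$, and no other order of $R'$ has a positive offer from $d$.

We also get $s<\rho_{j+1}$. This is trivial for $j=m$, and otherwise follows from $open(0,\rho_{j+1})>\rho_j>freeze(d)$. Therefore $\tau_0\le\min\{\rho_j,\theta_{ij}\}$, and $z_r\le\mu_d(Z_d)$. □

The following lemma is the only place where Property 4 is used.

**Lemma 6.** *Let $d=(i,t)$, and let $u\in[freeze(d),t]$ be an integer. Let $S$ be a set of periods that meets $\sigma(s)$ for every $s\in S_i$ with $open(i,s)>u$. If $u\in S$ or $B(u)<g_u$, then $h_{us^*}\le B(u)$ for some $s^*\in S\cap[u,t]$.*

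*Proof.* We use downward induction on $u$. If $B(u)=g_u$, which includes the case $u=t$, then $u\in S$ and we take $s^*=u$.

Otherwise, (1) gives an order $s\le t$ with $open(i,s)>u$ and
$$B(u)=f_{us}+g_s+l_s<g_u.$$
Then $h_{us}<h_{uu}$, so $d$ is not a J-demand. The set $S$ meets $\sigma(s)$, and every $s'\in\sigma(s)$ satisfies

$$u<s'\le s\qquad\text{and}\qquad B(s')\le B(open(i,s))\le g_s+l_s.\tag{5}$$

Suppose that $d$ is an S-demand, and take $s'\in S\cap\sigma(s)$. By induction, $h_{s's^*}\le B(s')$ for some $s^*\in S\cap[s',t]$. Subadditivity and (5) give
$$h_{us^*}\le f_{us'}+h_{s's^*}\le f_{us}+g_s+l_s=B(u).$$

Suppose that $d$ is a W-demand, and let $s^*$ be the last point of $S\cap[u,t]$. If $s^*\ge s$, then $h_{us^*}\le h_{us}\le B(u)$. Otherwise $s^*\in\sigma(s)$. No shadow of retailer $i$ lies in $(s^*,t]$, because $S$ would meet it. So (1) gives $B(s^*)=g_{s^*}$. By (5), $h_{us^*}\le f_{us}+B(s^*)\le B(u)$. □

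### 6.2. The original pruning

The main point is that a part of a budget that pays for two orders of $S_i''$ need not pay for the warehouse.

**Lemma 7.** *Under Properties 1–4, $\mathrm{ALG}\le4D$.*

*Proof.* We first bound the holding cost of $d=(i,t)$ by $b^d$. If its window meets $R'$, then in the end the window contains a twin $u$, and $h_{uu}=g_u\le b^d$. Otherwise, $u=\rho_{j(d)}$ lies outside the window, so $g_u>b^d\ge B(u)$. Lemma 6 with $S=S_i'$ then gives the bound. Thus the holding costs add up to at most $D$.

The orders of each $S_i'$ have disjoint shadows. By (3), their cost over all retailers is at most $D$. It remains to bound the cost of $R'$ and of the sets $S_i''$ by $2D$.

We use the fact, which is Pedrosa's Lemma 1, that every window contains a shadow of its retailer. If $freeze(d)\ge left(d)$, take the order to which $d$ was connected. Otherwise, $B(\tau)\le b^d<g_\tau$ for $\tau\in[freeze(d),left(d))$. By (1), some $s\le t$ has $open(i,s)>\tau$, and the fact follows by letting $\tau$ tend to $left(d)$.

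Fix a retailer $i$. Let $S_i''=\{u_1<\dots<u_k\}$ and $u_{k+1}=T+1$. Let $d_q=(i,t_q)$ be the initiator of $u_q$, and let $u_q^-$ be the predecessor of $u_q$ in $R'\cup\{0\}$. Then $u_q^-<left(d_q)\le u_q$.

For $q<k$, this gives $left(d_q)<left(d_{q+1})$, so the twin $u_{q+1}$ was already placed when $d_q$ was chosen. Since $d_q$ was unsatisfied, $t_q<u_{q+1}$. This inequality is trivial for $q=k$.

Among the orders $s\in S_i$ with $s<u_{q+1}$, let $s_q$ be one with the largest $open(i,s)$. The window of $d_q$ contains a shadow, so $s_q$ exists and $open(i,s_q)\ge left(d_q)$. Hence
$$\sigma(s_q)\subseteq(u_q^-,u_{q+1}).$$
We pay for $u_q$ by applying (3) to $s_q$, and for $R'$ by Lemma 5. It suffices to show that, for each demand $d$ of retailer $i$, no point lies in three members of the list $\sigma(s_1),\dots,\sigma(s_k),Z_d$.

If $q'\ge q+2$, then $u_{q+1}\le u_{q'}^-$, so $\sigma(s_q)$ and $\sigma(s_{q'})$ are disjoint. The only remaining possibility is a point $\tau\in\sigma(s_{q-1})\cap\sigma(s_q)\cap Z_d$.

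Write $u_q=\rho_j$. The two shadows give $\rho_{j-1}<\tau<\rho_j$. Then $\tau\in Z_d$ gives $j(d)=j$ and $\tau<\theta_{ij}$. But $\rho_{j+1}\le u_{q+1}$, so the choice of $s_q$ gives $\theta_{ij}\le open(i,s_q)\le\tau$. This is a contradiction. □

### 6.3. The new pruning

**Lemma 8.** *Under Properties 1–4, the solution given by rule (c) costs at most $3D$.*

*Proof.* Fix a retailer $i$, and drop the index $i$ from $A_i$, $U_i$ and $V_i$.

*Holding costs.* Let $d=(i,t)$ have been connected to $\lceil r,s\rfloor$. By (4), $s\ge\rho_1$. If $s$ is crossing, then $U\cup V$ meets $\sigma(s)\subseteq[freeze(d),t]$. If $s$ is inner, then the last point of $R'$ before $s$ belongs to $U$, and it is at least $freeze(d)$ by (4).

So we may let $u_d$ be the last point of $U\cup V$ in $[freeze(d),t]$. The warehouse orders at $u_d$. By Lemma 6 with $S=A\cup U\cup V$, the holding cost of $d$ is at most $B(u_d)=\mu_d([u_d,t])$.

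Since $u_d\ge\rho_{j(d)}$, the intervals $Z_d$ and $[u_d,t]$ are disjoint. Let $H_d$ be their union. Then $\mu_d(H_d)$ covers both the holding cost of $d$ and its term in Lemma 5.

*Retailer orders.* If $\rho_j\in U$, then $(\rho_j,\rho_{j+1})$ contains an inner shadow, and thus a point of $A$. Hence $|U|\le|A|$.

Call $\sigma(s)\cap R'$ the *trace* of $s$. Traces are intervals of the ordered set $R'$. For intervals, the size of a minimum hitting set equals the maximum number of disjoint members. So there is a set $Q$ of $|V|$ crossing orders whose traces are pairwise disjoint and avoid $U$. We may choose $Q$ so that

$$\theta_{ij}\le open(i,s)\quad\text{whenever } s\in Q \text{ and } \rho_j \text{ is the first point of its trace}.\tag{6}$$

Indeed, suppose that $\theta_{ij}>open(i,s)$, and let $\tilde s\in[\rho_j,\rho_{j+1})$ attain $\theta_{ij}$. As $\rho_j\notin U$, the order $\tilde s$ is crossing. As $open(i,\tilde s)>open(i,s)>\rho_{j-1}$, its trace is $\{\rho_j\}$. We can therefore replace $s$ by $\tilde s$.

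By (3), all the costs are covered if each demand $d=(i,t)$ pays

$$\mu_d(H_d)+2\sum_{s\in A}\mu_d(\sigma(s))+\sum_{s\in Q,\ s\le t}\mu_d(\sigma(s)).\tag{7}$$

*Counting.* We show that (7) counts each point $\tau\in(\rho_j,\rho_{j+1})$, for $0\le j\le m$, at most three times. The shadows of $A$ are disjoint. A shadow of $Q$ that contains $\tau$ has $\rho_j$ or $\rho_{j+1}$ in its trace, so there are at most two such shadows. This settles the case in which $\tau$ lies in no shadow of $A$.

Suppose that $\tau$ lies in a shadow of $A$. Then $\rho_j\in U$. So at most one order $s\in Q$ has $\tau$ in its shadow, and its trace starts at $\rho_{j+1}$. If no such order appears in the last sum of (7), the count is at most three.

If such an order does appear, then $V$ meets its trace and $s\le t$. This gives a point of $V$ in $[\rho_{j+1},t]$, and so $u_d\ge\rho_{j+1}>\tau$. Also, $\tau\in Z_d$ would imply $j(d)=j+1$ and $\tau<\theta_{i,j+1}$, whereas (6) gives $\theta_{i,j+1}\le open(i,s)\le\tau$. Thus $\tau\notin H_d$, and the count is three.

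Since $\mu_d$ has no atoms, (7) is at most $3b^d$. □

### 6.4. Rounding the linear program

We use the random shifts of Levi et al. (2008), with step $1/2$. The additional step is to postpone only the last retailer order before each warehouse order. This creates the twins that we need without increasing the number of orders.

**Lemma 9.** *Under Properties 1–3, a solution of cost at most $2\,\mathrm{LP}$ can be found in polynomial time.*

*Proof.* Let $(x,y)$ be an optimal fractional solution. We may assume that $y\le1$ and that each $x^d$ is a probability distribution on pairs $(r,s)$. Put $Y_i(s)=\sum_{u\le s}y_{iu}$.

Draw $\alpha$ uniformly from $(0,1/2]$. The *tokens* of location $i$ are the numbers $v\in\{\alpha,\alpha+\frac12,\alpha+1,\dots\}$ with $v\le Y_i(T)$. Token $v$ lies in the period $s$ for which $Y_i(s-1)<v\le Y_i(s)$.

The warehouse orders in the periods of its tokens. For each warehouse order $r$, let $r^-$ be the previous one, or zero if there is none. Each retailer that has tokens originally in $[r^-,r)$ moves the last of them to $r$. Retailers then order in the periods of their tokens. Location $i$ has $2Y_i(T)$ tokens in expectation, so the expected ordering cost is at most twice the fractional one.

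Fix $d=(i,t)$, and write $x(\cdot)$ for probabilities under $x^d$. Let $\bar s$ be the first period with $x(s\le\bar s)\ge1/2$, and put
$$c=Y_i(\bar s-1)+\tfrac12-x(s<\bar s).$$
The constraints $\sum_r x_{rs}\le y_{is}$ give

$$c\le Y_i(\bar s),\qquad c+\tfrac12\le Y_i(t),\qquad c-Y_i(a-1)\ge\tfrac12-x(s<a)\quad\text{for } 1\le a\le\bar s.\tag{8}$$

In particular, $c\ge1/2$. Let $v$ be the token of retailer $i$ in $(c-\frac12,c]$, which is uniform on this interval. Let $\hat s\le\bar s$ be its original period. Let $\hat r$ be the last warehouse order not after $t$, which exists because $Y_0(t)\ge1$.

If $\hat r>\hat s$, then the first warehouse order after $\hat s$ receives a token of retailer $i$. This twin serves $d$ at cost at most $g_{\hat s}$.

If $\hat r\le\hat s$, then there is no warehouse order in $(\hat s,t]$. By (8), the token $v+\frac12$ originally lies in $[\hat s,t]$. So $v$ is not moved, and $\lceil\hat r,\hat s\rfloor$ serves $d$.

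In both cases, the holding cost is at most $g_{\hat s}+F$, where $F=f_{\hat r\bar s}$ if $\hat r\le\bar s$, and $F=0$ otherwise. We bound the two terms separately.

By (8), $\Pr[\hat s<a]=\Pr[v\le Y_i(a-1)]\le2x(s<a)$ for $a\le\bar s$. For $a>\bar s$, the right side is at least $1$, so the bound also holds. Since $g$ is nonnegative and nonincreasing, we obtain $\mathbb E[g_{\hat s}]\le2\sum_{r,s}x_{rs}g_s$.

Now fix $w\ge0$, and let $q\le\bar s$ be the last period with $f_{q\bar s}>w$. If there is no such period, then $\Pr[F>w]=0$. Otherwise, $F>w$ requires that no warehouse token lies in the periods $(q,t]$. As $Y_0(t)-Y_0(q)\ge x(r>q)$ and $x(s<\bar s)\le1/2$,

$$\Pr[F>w]\le\big(2x(r\le q)-1\big)^+\le2\,x(r\le q,\ s\ge\bar s)\le2\,x(f_{rs}>w).$$

The last step uses Property 2. Integrating over $w$ gives $\mathbb E[F]\le2\sum_{r,s}x_{rs}f_{rs}$.

The expected total cost is thus at most $2\,\mathrm{LP}$. The solution changes only when $\alpha$ passes one of the at most $(N+1)T$ values $Y_i(s)\bmod\frac12$. So we can try all outcomes and keep the cheapest. □

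We can now collect the bounds.

**Theorem 1.** *Over the OWMR instances with positive ordering costs that satisfy Properties 1–4,*

$$\sup\frac{\mathrm{ALG}}{\mathrm{OPT}}=4,\qquad \sup\frac{\mathrm{OPT}}{D}=3,\qquad \sup\frac{\mathrm{OPT}}{\mathrm{LP}}=2 .$$

*The three values are the same over additive instances with demand-dependent rates.*

*Proof.* The upper bounds follow from Lemmas 7, 8 and 9, together with $D\le\mathrm{OPT}$. Lemma 1 gives $\mathrm{ALG}/\mathrm{OPT}\ge4/(1+6\varepsilon)$. Lemmas 2 and 3 give $\mathrm{OPT}/D\ge(3n-1)/(n+2)$. Lemma 4 gives $\mathrm{OPT}/\mathrm{LP}\ge2(n-1)/(n+1)$. All these instances are additive, and the theorem follows by letting $\varepsilon\to0$ and $n\to\infty$. □

## References

Bienkowski, M., Byrka, J., Chrobak, M., Dobbs, N., Nowicki, T., Sviridenko, M., Świrszcz, G., and Young, N. E. (2015). Approximation Algorithms for the Joint Replenishment Problem with Deadlines. *Journal of Scheduling*, 18(6):545–560.

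Bienkowski, M., Byrka, J., Chrobak, M., Jeż, Ł., Nogneng, D., and Sgall, J. (2014). Better Approximation Bounds for the Joint Replenishment Problem. In *Proceedings of the Twenty-Fifth Annual ACM-SIAM Symposium on Discrete Algorithms*, p. 42–54.

Gayon, J.-P., Massonnet, G., Rapine, C., and Stauffer, G. (2017). Fast Approximation Algorithms for the One-Warehouse Multi-Retailer Problem Under General Cost Structures and Capacity Constraints. *Mathematics of Operations Research*, 42(3):854–875.

Levi, R., Roundy, R. O., and Shmoys, D. B. (2006). Primal-Dual Algorithms for Deterministic Inventory Problems. *Mathematics of Operations Research*, 31(2):267–284.

Levi, R., Roundy, R. O., Shmoys, D. B., and Sviridenko, M. (2008). A Constant Approximation Algorithm for the One-Warehouse Multiretailer Problem. *Management Science*, 54(4):763–776.

Nonner, T. and Souza, A. (2009). Approximating the Joint Replenishment Problem with Deadlines. *Discrete Mathematics, Algorithms and Applications*, 1(2):153–173.

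Pedrosa, L. L. C. (n.d.). A Primal-Dual Approximation Algorithm for the One-Warehouse Multiple-Retailer Problem. Institute of Computing, University of Campinas.

Stauffer, G., Massonnet, G., Rapine, C., and Gayon, J.-P. (2011). A simple and fast 2-approximation algorithm for the one-warehouse multi-retailers problem. In *Proceedings of the Twenty-Second Annual ACM-SIAM Symposium on Discrete Algorithms*, p. 67–79.
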